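# THE PRICE OF AN UNKNOWN VARIANCE FUNCTION IN HETEROSKEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost, in random design regression, by not knowing the variance function. The design law is known but arbitrary, and the variance may be unbounded. Suppose that, outside a rare set, the standard deviation is matched within a factor $1+\eta$ by one of $M$ given functions. For any Hilbertian loss and any bounded finite intersection of ellipsoids, we build an estimator whose risk is at most $1+O(\eta)$ times the Gaussian minimax risk with known variance, plus a remainder governed by the hardest linear functional. Only the remainder pays for $M$, through a factor $\log M$ in its sample size. In the worst case, this factor is optimal up to $\log\log M$. No compactness or stability condition is needed. For piecewise monotone variances with some positive and some negative moment, $\log M$ is polylogarithmic. For Gaussian noise and a finite family of variances, we obtain a similar bound for every bounded symmetric convex class and every separable norm.

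**Keywords:** Heteroskedastic regression model. Minimax risk. Model selection. Pinsker bound. Unknown variance function.

## 1. Introduction

This paper deals with the estimation of $b$ from observations

$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,2,\dots \tag{1}$$

The $X_i$ are i.i.d. with law $P$ on a measurable space. The $\varepsilon_i$ are i.i.d., independent of the design, with mean $0$ and variance $1$. The function $\sigma$ is unknown, and is positive and finite $P$-almost everywhere.

Comte and Genon-Catalot (2020a) study least squares projection estimators in this model, on a non compact set and with unbounded $\sigma$. Under a stability condition, they bound the variance by a trace and select the dimension with a penalty built on an operator norm. Their selection theorem requires $\sigma$ to be known, and they leave the optimal rate open. These two points are linked. A statistician who knows $\sigma$ can weight the observations, and may do much better than least squares. We therefore ask whether one can reach the minimax risk of this statistician, whatever its value, without knowing $\sigma$.

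Positive answers are available in regular problems. Carroll (1982) and Robinson (1987) treat linear models of fixed dimension by estimating the variance. Efromovich and Pinsker (1996), Galtchouk and Pergamenshchikov (2009) and Efromovich (2013) obtain exact constants for Sobolev classes on a compact interval, under regularity conditions on the design and the variance. Baby *et al.* (2023) consider a linear model with Gaussian covariates and a parametric variance. For more general classes, the bounds of Baraud and Maillard (2025) involve an average of the variances, and those of Li and Neykov (2026) a uniform upper bound. When the variances are completely arbitrary, the answer is negative even for a constant $b$ (see Liang and Yuan, 2020, Compton and Valiant, 2024, and, for regression, Compton and Schramm, 2026). For a known variance, Juditsky and Nemirovski (2018) and Pathak *et al.* (2024) give variational descriptions of the minimax risk under elliptical constraints.

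To our knowledge, the question has not been answered for a general design, class and loss. At this level of generality one cannot start by estimating $\sigma$, because the oscillations of $b$ may hide the noise or imitate it.

Let $R_n$ be the minimax risk with $n$ observations, known $\sigma$ and Gaussian noise. Let $r_n\le R_n$ be the minimax risk of the hardest linear functional of norm one. Assume that $P$ is known, that the loss is Hilbertian, and that the class is a bounded finite intersection of ellipsoids. Assume also that one of $M$ given functions lies between $\sigma$ and $(1+\eta)\sigma$, except on a set which the sample meets with probability at most $\delta$. We show that $n+O(k\log(M/\delta))$ observations suffice for a risk of at most

$$(1+O(\eta))\,R_n+C\,(r_k+\delta).$$

The constants depend only on $\eta$, the number of ellipsoids, the radius of the class and a lower bound on $\mathbb E|\varepsilon_1|$. Taking $k=n$ shows that the price never exceeds a logarithmic factor in sample size and a constant factor in risk, apart from the term $\delta$. When linear functionals are much easier to estimate than the whole function, even the leading constant is preserved.

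Section 2 studies the known-variance risk and proves a form of Pinsker's theorem for arbitrary designs. Section 3 presents the procedure and its risk bounds, followed by a result for general convex classes and a lower bound. Section 4 treats piecewise monotone variances and the regularity spaces of Comte and Genon-Catalot. Section 5 discusses the limits of the results. Proofs are in Section 6, and auxiliary results in Section 7.

## 2. Minimax risk on a fixed class

Let $\mathcal F$ be a vector space of measurable functions with a seminorm $\|\cdot\|$. Estimators take their values in the associated complete normed space $\mathbb H$, which we assume separable. Except in Theorem 3.3, $\mathbb H$ is a Hilbert space. The main example is $\mathbb L^2(P)$, but the loss may also involve derivatives or another measure.

A *class* is a nonempty set $\mathcal B\subset\mathcal F$ on which $\|b\|\le D$, for some $D>0$. No pointwise bound is assumed. The class is an *intersection of $J$ ellipsoids* if

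$$\mathcal B=\{b\in\mathcal F_0:\ q_1(b)\le1,\dots,q_J(b)\le1\},$$

where the $q_j$ are nonnegative quadratic forms on a subspace $\mathcal F_0$ of $\mathcal F$.

For $n$ observations of (1) with Gaussian noise, we set

$$R_n(\mathcal B,\sigma)=\inf_T\sup_{b\in\mathcal B}\mathbb E\|T-b\|^2,\qquad r_n(\mathcal B,\sigma)=\sup_a\inf_T\sup_{b\in\mathcal B}\mathbb E\,(T-a(b))^2 .$$

Here $a$ ranges over linear forms on $\mathbb H$ of norm at most one, and $T$ may depend on $P$, $\mathcal B$ and $\sigma$.

### 2.1. Risk of linear estimators

An estimator is *linear* if $T=\sum_{i\le n}w_iY_i$, where the weights are measurable functions of $\mathbf X=(X_1,\dots,X_n)$. Its risk is

$$\varrho(w,b)=\mathbb E\Big\|\sum_iw_ib(X_i)-b\Big\|^2+\mathbb E\sum_i\|w_i\|^2\sigma^2(X_i). \tag{2}$$

This does not depend on the noise law and is nondecreasing in $\sigma$. We denote by $L_n$ and $\ell_n$ the analogues of $R_n$ and $r_n$ for linear estimators. By (2), multiplying the class by $c\ge1$ multiplies them by at most $c^2$.

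To interpret these quantities, suppose that $\mathcal B$ lies in a finite-dimensional space. Let $\widehat C$ be the conditional covariance operator of the least squares estimator with weights $1/\sigma^2$, taken as infinite when this estimator is undefined. Using either this estimator or zero, according to the design, gives

$$L_n\le\mathbb E[\mathrm{Tr}(\widehat C)\wedge D^2],\qquad \ell_n\le\mathbb E[\|\widehat C\|_{\rm op}\wedge D^2].$$

Thus $L_n$ and $\ell_n$ play the roles of the trace and the operator norm in Comte and Genon-Catalot (2020a).

For $t=(t_1,\dots,t_m)\in\mathcal F^m$, define

$$\Gamma_t=(\langle t_j,t_l\rangle)_{j,l},\qquad \widehat\Psi_t=\Big(\frac1n\sum_{i=1}^n\frac{t_jt_l}{\sigma^2}(X_i)\Big)_{j,l},\qquad \Phi_n(t)=\mathbb E\,\mathrm{Tr}\big[\Gamma_t(\mathrm{Id}+n\widehat\Psi_t)^{-1}\big].$$

We call $t$ *admissible* if $t_j=\sqrt{\pi_j}\,b_j$, with $b_j\in\mathcal B$ and $\pi$ a probability vector.

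**Proposition 2.1.** *For every class, the infimum defining $L_n$ is attained, and $L_n$ is the supremum of $\Phi_n(t)$ over admissible $t$.*

This duality goes back to Pinsker (1980). It is used by Juditsky and Nemirovski (2018) for fixed designs and by Pathak *et al.* (2024) for random ones. We give a proof that needs no integrability or continuity of point evaluations.

### 2.2. Comparison with the minimax risk

**Theorem 2.2.** *Let the class $\mathcal B$ be an intersection of $J$ ellipsoids. For every $P$ and $\sigma$, all $n,k\ge1$ and $0<\eta<1$,*

$$L_n\le24J\,R_n,\qquad \ell_n\le24J\,r_n, \tag{3}$$

$$L_{n+k}\le\frac{1+\eta}{1-\eta}\,R_n+\frac{144J^3}{\eta^4}\,r_k. \tag{4}$$

Bounds like (3) appear in the two papers just cited. The new point is (4). It bounds the gain of nonlinear estimators by the risk of one-dimensional problems, without any relation between the class, the loss and the design.

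## 3. Adaptive procedure

Fix $\delta\in(0,1)$ and $k\ge1$. We work under the following assumptions.

**(A1)** For a given $p\in(0,1/2]$, every finite linear combination of the errors satisfies $\mathbb P(\sum_iu_i\varepsilon_i\le0)\ge p$.

**(A2)** We are given nested classes $\mathcal B_1\supset\dots\supset\mathcal B_I$, bounded by $D$, and a finite set $\mathcal T$ of positive measurable functions, with $I|\mathcal T|\le M$.

**(A3)** A validation sample is split into $K$ blocks of $k$ observations, with $K\ge(10/p)\log(M^3/\delta)$.

Assumption (A1) holds with $p=1/2$ for symmetric noise. It holds for every noise law with $p=(\mathbb E|\varepsilon_1|)^2/48$ (Lemma 7.1).

**Tests.** Let $a$ be a linear form of norm one and let $u\in\mathbb R$. Each pair $(\mathcal B_j,\tau)$, with $\tau\in\mathcal T$, provides a test of the hypothesis $a(b)\le u$. On each block, compute the minimax linear estimator $T$ of $a(b)$ for the class $\mathcal B_j$ and the standard deviation $\tau$. The block *supports* the hypothesis if

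$$T\le u+4\sqrt{\ell_k(\mathcal B_j,\tau)}.$$

The test rejects if fewer than $pK/2$ blocks support the hypothesis. A wrong $\tau$ may destroy its power, but does not affect the bound on its level.

**Selection.** Let $\mathcal G\subset\mathbb H$ contain at most $M$ points. For distinct $g,g'\in\mathcal G$, the inequality $\|g-b\|\le\|g'-b\|$ is the hypothesis

$$H(g,g'):\ a(b)\le u,\qquad a=\frac{\langle g'-g,\cdot\rangle}{\|g'-g\|},\quad u=\frac{a(g+g')}2 .$$

Test both $H(g,g')$ and $H(g',g)$ with all pairs $(\mathcal B_j,\tau)$, in a fixed order with $j$ nondecreasing. The first rejection decides the match: $g'$ wins if it concerns $H(g,g')$, and $g$ wins otherwise. If nothing is rejected, use any fixed rule. Let $\hat g$ be a point with the largest number of wins.

Several ingredients are borrowed. Armstrong and Kolesár (2018) exploit the fact that the bias of a linear estimator does not involve the variance. Inference from the signs of block estimators is the principle of Kuchibhotla *et al.* (2024). The order on the classes follows Lepski (1990), and the tournament is the one analysed by Ajtai *et al.* (2016).

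### 3.1. Risk bounds

**Theorem 3.1.** *Assume (A1)–(A3) and let $\mathcal G$ be deterministic. If $b\in\mathcal B_j$ and $\sigma\le\tau$ for some $\tau\in\mathcal T$, then with probability at least $1-\delta$,*

$$\|\hat g-b\|\le\min_{g\in\mathcal G}\|g-b\|+57\sqrt{\ell_k(\mathcal B_j,\tau)/p}.$$

We apply this to at most $M$ estimators $T_i$ computed from an independent sample. We first round each of them to a countable dense set, with error at most $D\sqrt\delta$, which makes the procedure measurable. We then replace it by $0$ if its norm exceeds $2D$, which cannot increase its loss. The selected estimator $\hat b$ satisfies $\|\hat b-b\|\le3D$. Hence

$$\big(\mathbb E\|\hat b-b\|^2\big)^{1/2}\le\min_i\big(\mathbb E\|T_i-b\|^2\big)^{1/2}+57\sqrt{\ell_k(\mathcal B_j,\tau)/p}+4D\sqrt\delta. \tag{5}$$

For the main result, the $T_i$ are the minimax linear estimators for the pairs $(\mathcal B_j,\tau)$, based on $n+k$ observations. The total sample size is $N=n+(K+1)k$.

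**Theorem 3.2.** *Assume (A1)–(A3), and let each $\mathcal B_j$ be an intersection of $J$ ellipsoids. Let $0<\eta\le1/2$, and suppose that some $\tau\in\mathcal T$ satisfies*

$$P\big(\sigma\le\tau\le(1+\eta)\sigma\big)\ge1-\delta/N. \tag{6}$$

*Then, for a numerical constant $C$ and every $j$,*

$$\sup_{b\in\mathcal B_j}\mathbb E\|\hat b-b\|^2\le(1+C\eta)\,R_n(\mathcal B_j,\sigma)+\frac{CJ^3}{p\,\eta^4}\Big(r_k(\mathcal B_j,\sigma)+D^2\delta\Big).$$

The estimator uses neither $j$ nor $\sigma$. The theorem involves no moment of $b(X_1)$ or $\sigma(X_1)$, and no condition on a Gram matrix. For a bound up to constants, it is enough that (6) holds with $\eta=1/2$.

### 3.2. General convex classes and norms

For general classes, linear estimators need not be nearly minimax, and the bias argument behind the tests is lost. The conclusion survives when the noise is Gaussian and $\sigma$ belongs to a finite family.

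**Theorem 3.3.** *Let the noise be Gaussian and let $\mathbb H$ be any separable Banach space. Let $\mathcal B=-\mathcal B$ be a convex class bounded by $D$, and let $\Sigma$ be a set of $M$ standard deviation functions. If $K\ge32\log(M^3/\delta)$, there is an estimator based on $n+Kk$ observations such that, for every $\sigma\in\Sigma$,*

$$\sup_{b\in\mathcal B}\big(\mathbb E\|\hat b-b\|^2\big)^{1/2}\le c\sqrt{R_n(\mathcal B,\sigma)}+16\sqrt{r_k(\mathcal B,\sigma)}+9D\sqrt\delta .$$

*One can take $c=1$ if $\mathbb H$ is a Hilbert space, and $c=3$ in general.*

The members of $\Sigma$ need not be distinguishable from the data. The proof rests on an exchange argument (Lemma 6.4): any confusion between two problems with different variances yields a confusion between two problems with the same variance.

### 3.3. Lower bound

**Theorem 3.4.** *Let $P$ be uniform on $[0,1]$, let $\mathcal B$ consist of the constants in $[-1,1]$ with the $\mathbb L^2(P)$ loss, and let the noise be Gaussian. For an integer $\nu\ge1$, set $N=10^6\nu^4$ and $M=10^4(N+1)^{100\nu}$. There is a set $\Sigma$ of at most $M$ functions such that*

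$$r_n(\mathcal B,\sigma)\le R_n(\mathcal B,\sigma)\le\frac{2N}{\nu n}\qquad(n\ge1,\ \sigma\in\Sigma),$$

*whereas every estimator $T$ based on $N$ observations satisfies*

$$\max_{\sigma\in\Sigma}\sup_{b\in\mathcal B}\mathbb E\|T-b\|^2\ge\frac12 .$$

Here $\nu$ is of order $\log M/\log\log M$. A risk bound $C(R_n+r_k+\delta)$, with $k\le n$ and $\delta\le1/(4C)$, forces $N/k\ge\nu/(16C)$. So the factor $\log M$ in Theorems 3.2 and 3.3 cannot be reduced in general by more than $\log\log M$. The construction adapts the random two-valued variances of Liang and Yuan (2020), and draws only a small family of them.

## 4. Examples

Let $P$ have a known density $f$ on $\mathbb R$, and take the $\mathbb L^2(P)$ loss. Let $(S_m)_{m\ge1}$ be any nested subspaces of $\mathbb L^2(P)$ with $\dim S_m=m$, for instance the Hermite or Laguerre spaces. Denote by $\Pi_m$ the orthogonal projection on $S_m$, and set

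$$W^s(D)=\big\{b:\ \|b\|\le D,\ \ \|b-\Pi_mb\|^2\le D^2m^{-s}\text{ for all }m\ge1\big\}.$$

These are the regularity spaces of Comte and Genon-Catalot (2020a), with a bound on $\|b\|$ added. On the variance we assume:

**(A4)** The line is a finite union of intervals on each of which $\sigma$ is monotone, and $\mathbb E[\sigma^\gamma(X_1)+\sigma^{-\gamma}(X_1)]<\infty$ for some $\gamma>0$.

This allows jumps, zeros and $\mathbb E\sigma^2(X_1)=\infty$. It holds for all the variances and designs simulated in that paper.

**Corollary 4.1.** *There are estimators $\hat b_n$, based on $n+O(n/\log n)$ observations and depending only on $f$ and $(S_m)$, with the following property. For every noise law in (1), every $\sigma$ satisfying (A4), and all $s,D,A>0$,*

$$\sup_{b\in W}\mathbb E\|\hat b_n-b\|^2\le(1+o(1))\,R_n(W,\sigma)+O(\log^{16}n)\,r_k(W,\sigma)+O(n^{-A}), \tag{7}$$

*where $W=W^s(D)$ and $k=\lfloor n/\log^8n\rfloor$.*

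Since $r_k\le R_k$, any rate $n^{-\alpha}$ attainable under Gaussian noise with $(\sigma,s,D)$ known is attained by $\hat b_n$ up to a power of $\log n$. This holds for every basis and every density, whether or not least squares is stable at the relevant dimension.

The next result gives a simple case where the last two terms are negligible. Let $(e_j)$ be orthonormal in $\mathbb L^2(P)$, with $S_m=\mathrm{span}(e_1,\dots,e_m)$.

**Corollary 4.2.** *In Corollary 4.1, assume also that $\inf\sigma>0$ and $\mathbb E\sigma^{2q}(X_1)<\infty$ for some $q>s+1$. Assume that, for some $\alpha>1/(s+1)$,*

$$\sup_x\sum_{j\le\lceil n^\alpha\rceil}e_j^2(x)=o(n/\log n). \tag{8}$$

*Then the left-hand side of (7) is at most $(1+o(1))R_n(W,\sigma)$.*

Condition (8) is a stability condition in the sense of Cohen *et al.* (2013). Consider the Hermite basis and $f(x)\asymp(1+x^2)^{-\kappa}$, with $\kappa$ a positive integer. The inverse Gram matrix has norm $O(m^\kappa)$ (Comte and Genon-Catalot, 2020b), so that $\sup_x\sum_{j\le m}e_j^2(x)=O(m^{\kappa+1})$. Corollary 4.2 then applies to $\sigma^2(x)=(1+x^2)^\beta$ whenever $s>\kappa$ and $0\le\beta<(\kappa-1/2)/(s+1)$.

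## 5. Concluding remarks

We have compared an estimator that does not know $\sigma$ with the best estimator that does. Under the assumptions of Theorem 3.2 or 3.3, the difference is controlled by one-dimensional problems at a sample size reduced by a logarithm. The comparison does not require a closed formula for the optimal rate, and we do not provide one.

The design law is assumed known, as is natural when both the loss and the class are defined through it. The benchmark is the Gaussian minimax risk, and particular noise laws may allow a smaller risk. The procedure enumerates $\mathcal T$, so we make no claim of computational efficiency. We do not know whether Theorem 3.3 holds under the weaker condition (6), nor whether the $\log\log M$ gap can be closed.

## 6. Proofs

### 6.1. Proof of Proposition 2.1

Give $b$ the prior $G=\sum_j\xi_jt_j$, with $\xi$ a standard Gaussian vector, and take Gaussian noise. The posterior law of $\xi$ is Gaussian with covariance $(\mathrm{Id}+n\widehat\Psi_t)^{-1}$. Thus $\Phi_n(t)$ is the Bayes risk, which we also write $\Phi_n(G)$. The posterior mean is a linear estimator. For admissible $t$, formula (2) therefore gives

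$$\Phi_n(t)=\min_w\sum_j\pi_j\varrho(w,b_j)\le L_n. \tag{9}$$

Let $\Phi^*$ be the supremum of $\Phi_n(t)$ over admissible $t$. Fix $c>\Phi^*$ and $b_1,\dots,b_m\in\mathcal B$. We claim that some $w$ satisfies $\varrho(w,b_j)\le c$ for all $j$.

If not, the nonempty convex set

$$\{z\in\mathbb R^m:\ \text{for some }w,\ z_j\ge\varrho(w,b_j)\text{ for all }j\}$$

is disjoint from $(-\infty,c]^m$. Separation gives a probability vector $\pi$ such that $\sum_j\pi_j\varrho(w,b_j)\ge c$ whenever all these risks are finite. With $\pi'_j=(1-\epsilon)\pi_j+\epsilon/m$, we get $\sum_j\pi_j'\varrho(w,b_j)\ge(1-\epsilon)c$ for every $w$. For small $\epsilon$, this contradicts $c>\Phi^*$.

Now identify $w$ with $(\sigma(X_i)w_i)_i\in\mathbb L^2(P^{\otimes n};\mathbb H^n)$. Each set $\{w:\varrho(w,b)\le c\}$ is bounded and convex, and it is closed by Fatou's lemma. It is therefore weakly compact. By the claim, these sets have the finite intersection property as $b\in\mathcal B$ and $c>\Phi^*$ vary. A common point has maximal risk at most $\Phi^*$. □

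The proposition also applies to the seminorm $|a(\cdot)|$, which provides the estimators used in the tests.

### 6.2. Proof of Theorem 2.2

**Lemma 6.1.** *Let $\mathcal B$ be convex and let $G=\sum_j\xi_jt_j$, where $t\in\mathcal F^m$ is arbitrary. For $0<c\le1$,*

$$R_n\ge\Big(1-\sqrt{3\,\mathbb P(cG\notin\mathcal B)}\Big)\,c^2\,\Phi_n(G).$$

*Proof.* By (2), the Bayes risk of a linear estimator under $cG$ is at least $c^2$ times its Bayes risk under $G$. Hence $\Phi_n(cG)\ge c^2\Phi_n(G)$, and we may assume $c=1$.

Let $T$ be an estimator and let $\mathcal D$ denote the data. Given $\mathcal D$, the vector $G-T$ is Gaussian. Any real Gaussian variable, centered or not, satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Minkowski's inequality then gives

$$\mathbb E[\|G-T\|^4\mid\mathcal D]\le3\,\mathbb E[\|G-T\|^2\mid\mathcal D]^2.$$

Set $\theta=\mathbb P(G\notin\mathcal B\mid\mathcal D)$. The trace $v$ of the posterior covariance of $G$ depends only on $\mathbf X$. By the Cauchy–Schwarz inequality,

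$$\mathbb E[\|G-T\|^2\mathbf 1_{G\in\mathcal B}\mid\mathcal D]\ge(1-\sqrt{3\theta})_+\,\mathbb E[\|G-T\|^2\mid\mathcal D]\ge(1-\sqrt{3\theta})\,v .$$

Since $G$ is independent of $\mathbf X$, we have $\mathbb E[\sqrt\theta\mid\mathbf X]\le\mathbb P(G\notin\mathcal B)^{1/2}$. The expectation of the left-hand side is at most the maximal risk of $T$ on $\mathcal B$, and $\mathbb Ev=\Phi_n(G)$. □

Let $t$ be admissible. Then $q_j(G)=\xi^\top Q_j\xi$, with $Q_j$ nonnegative and $\mathrm{Tr}\,Q_j\le1$. Markov's inequality gives $\mathbb P(cG\notin\mathcal B)\le Jc^2$. With $c^2=1/(12J)$, Lemma 6.1 and Proposition 2.1 yield the first bound in (3). The same argument for the seminorms $|a(\cdot)|$ yields the second.

To prove (4), set $\epsilon=\eta^4/(6J)$. Let $E\subset\mathbb R^m$ be spanned by the eigenvectors of all the $Q_j$ whose eigenvalues exceed $\epsilon$. Then $\dim E\le6J^2\eta^{-4}$. Decomposing $\xi$ along $E$ and $E^\perp$ gives $G=G'+G''$, with independent terms.

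The matrix of $q_j(G'')$ has trace at most $1$ and operator norm at most $\epsilon$. So $q_j(G'')$ has mean at most $1$ and variance at most $2\epsilon$, and

$$\mathbb P\Big(\max_jq_j(G'')>1+\eta\Big)\le\frac{2J\epsilon}{\eta^2}=\frac{\eta^2}3 .$$

Lemma 6.1 with $c^2=1/(1+\eta)$ gives

$$\Phi_n(G'')\le\frac{1+\eta}{1-\eta}R_n. \tag{10}$$

Now draw $n+k$ observations under the prior $G$. Let $T=\sum_{i\le n}w_iY_i$, where $w$ are the Bayes weights for the prior $G''$. Then

$$T-G=\Big(\sum_iw_iG'(X_i)-G'\Big)+Z,\qquad\mathbb E\|Z\|^2=\Phi_n(G'').$$

The first term lies in a subspace of dimension at most $\dim E$, which depends only on $X_1,\dots,X_n$. Let $\Pi$ be the orthogonal projection on this subspace.

Let $\widetilde T$ be the posterior mean of $G$ given the last $k$ observations only. By (9), $\mathbb E\,a(\widetilde T-G)^2\le\ell_k$ for every linear form $a$ of norm one. Moreover, $\Pi$ is independent of $\widetilde T-G$. Considering the estimator $(\mathrm{Id}-\Pi)T+\Pi\widetilde T$, we obtain

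$$\Phi_{n+k}(G)\le\mathbb E\|(\mathrm{Id}-\Pi)Z\|^2+\mathbb E\|\Pi(\widetilde T-G)\|^2\le\Phi_n(G'')+6J^2\eta^{-4}\ell_k .$$

We conclude by (10), (3) and Proposition 2.1. □

### 6.3. Proof of Theorem 3.1

**Lemma 6.2.** *Let $b\in\mathcal B_j$, $\ell=\ell_k(\mathcal B_j,\tau)$ and $\Delta=\sqrt{200\ell/p}$. Consider the test associated with $(\mathcal B_j,\tau)$.*

(i) *If $a(b)\le u$, then, whatever $\sigma$, it rejects with probability at most $e^{-pK/10}$.*

(ii) *If $a(b)>u+\Delta$ and $\sigma\le\tau$, it accepts with probability at most $e^{-pK/10}$.*

*Proof.* On a block, write

$$T-a(b)=\beta(\mathbf X)+\sum_iw_i\sigma(X_i)\varepsilon_i .$$

The conditional bias $\beta$ does not involve $\sigma$, and $\mathbb E\beta^2\le\ell$ by (2). Hence $\beta\le4\sqrt\ell$ with probability at least $15/16$. Given $\mathbf X$, the noise term is nonpositive with probability at least $p$.

In case (i), each block therefore supports the hypothesis with probability at least $15p/16$. By Chernoff's bound, the test rejects with probability at most

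$$\exp\Big(-\frac12\Big(\frac7{15}\Big)^2\frac{15pK}{16}\Big)\le e^{-pK/10}.$$

In case (ii), a supporting block satisfies $|T-a(b)|+4\sqrt\ell>\Delta$. The left-hand side has second moment at most $25\ell$, so this has probability at most $p/8$. By Chernoff's bound, the test accepts with probability at most $\exp(-(4\log4-3)pK/8)\le e^{-pK/10}$. □

Let $(j,\tau)$ be as in the theorem, with the corresponding $\Delta$. Since $b\in\mathcal B_{j'}$ for all $j'\le j$, the following holds outside an event of probability $M^3e^{-pK/10}\le\delta$:

- no test with index $j'\le j$ rejects a true hypothesis $H(g,g')$;
- the test $(\mathcal B_j,\tau)$ rejects every $H(g,g')$ for which $a(b)>u+\Delta$.

Write $e(g)=\|g-b\|$, and suppose that $e(g)>e(g')+2\Delta$. Then

$$2\|g'-g\|\,(a(b)-u)=e(g)^2-e(g')^2>2\Delta\,(e(g)+e(g'))\ge2\Delta\|g'-g\|.$$

So $H(g,g')$ is rejected at index $j$ at the latest. The true hypothesis $H(g',g)$ is not rejected up to that index, and $g'$ wins. We have shown that

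$$g\text{ beats }g'\ \Longrightarrow\ e(g)\le e(g')+2\Delta. \tag{11}$$

Any $g\ne\hat g$ is beaten by $\hat g$ or by a point that $\hat g$ beats, since otherwise $g$ would have more wins than $\hat g$. Hence $e(\hat g)\le e(g)+4\Delta$, and $4\sqrt{200}<57$. □

### 6.4. Proof of Theorem 3.2

**Lemma 6.3.** *Let $\mathcal B$ be symmetric and convex, and let $c\ge1$. If $P(\tau>c\sigma)\le\epsilon$, then*

$$R_n(\mathcal B,\tau)\le c^2R_n(\mathcal B,\sigma)+4D^2n\epsilon .$$

*The same inequality holds for $r_n$.*

*Proof.* Start from Gaussian data with parameters $(b,\tau)$. Add independent Gaussian errors of variance $(c^2\sigma^2-\tau^2)_+(X_i)$, and divide by $c$. Outside a design event of probability $n\epsilon$, the result has the conditional law of a sample with parameters $(b/c,\sigma)$, and $b/c\in\mathcal B$. Apply a nearly minimax estimator, multiply it by $c$, and project on the ball of radius $D$. On the exceptional event, the squared loss is at most $4D^2$. The argument for a linear form is identical. □

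By (6), the samples generated with $\sigma$ and with $\sigma\wedge\tau$ coincide with probability at least $1-\delta$. The corresponding risks of $\hat b$ differ by at most $9D^2\delta$.

Under $\sigma\wedge\tau$, the candidate attached to $(\mathcal B_j,\tau)$ has risk at most $L_{n+k}(\mathcal B_j,\tau)$. We square (5), using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. Under $\sigma$, this gives

$$\mathbb E\|\hat b-b\|^2\le(1+\eta)L_{n+k}(\mathcal B_j,\tau)+\frac C{p\eta}\big(\ell_k(\mathcal B_j,\tau)+D^2\delta\big).$$

It remains to apply (3) and (4) at $\tau$, and then Lemma 6.3 with $c=1+\eta$ and $\epsilon=\delta/N$. □

### 6.5. Proof of Theorem 3.3

Let $B$ be a random function with finitely many values, independent of the design and the noise. We write $[B,\sigma]$ for the law of $(X_i,B(X_i)+\sigma(X_i)\varepsilon_i)_{i\le k}$. Total variation is normalized to lie in $[0,1]$.

**Lemma 6.4.** *For independent $B,B'$ and any standard deviation functions $\tau,\tau'$,*

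$$\mathrm{TV}\Big(\Big[\frac{B-B'}2,\tau\Big],\Big[\frac{B'-B}2,\tau\Big]\Big)\le2\,\mathrm{TV}([B,\tau],[B',\tau']).$$

*Proof.* Set $d=\mathrm{TV}([B,\tau],[B',\tau'])$, and let $B''$ be an independent copy of $B'$. Replacing each $y_i$ by $y_i-B''(x_i)$ is a Markov kernel. Hence

$$\mathrm{TV}([B-B'',\tau],[B'-B'',\tau'])\le d.$$

Replacing each $y_i$ by $B''(x_i)-y_i$ is another one. As the noise is symmetric,

$$\mathrm{TV}([B''-B,\tau],[B''-B',\tau'])\le d.$$

The functions $B'-B''$ and $B''-B'$ have the same law, so $\mathrm{TV}([B-B'',\tau],[B''-B,\tau])\le2d$. Finally, divide the responses by $2$ and add independent Gaussian errors of variance $3\tau^2(x_i)/4$. □

Fix a linear form $a$ of norm one and $u\in\mathbb R$. For $\tau,\tau'\in\Sigma$, set $\Delta_\tau=4\sqrt{r_k(\mathcal B,\tau)}$ and consider

$$\mathcal P_0=\{[b,\tau']:b\in\mathcal B,\ a(b)\le u\},\qquad\mathcal P_1=\{[b,\tau]:b\in\mathcal B,\ a(b)>u+\Delta_\tau\}.$$

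Let $[B',\tau']$ and $[B,\tau]$ be finite mixtures of these two sets. Then $a(B-B')\ge\Delta'$ for some $\Delta'>\Delta_\tau$. By convexity and symmetry, $\pm(B-B')/2\in\mathcal B$.

Take an estimator of $a(b)$ with maximal risk $\rho$ under $\tau$. Its sign separates the two laws on the left of Lemma 6.4, with each error probability at most $4\rho/\Delta'^2$. Letting $\rho$ decrease to its infimum, we find

$$2\,\mathrm{TV}([B,\tau],[B',\tau'])\ge1-\frac{8r_k(\mathcal B,\tau)}{\Delta'^2}\ge\frac12 .$$

Theorem 7.2 gives a $[0,1]$-valued statistic whose means under $\mathcal P_0$ and $\mathcal P_1$ are separated by $1/4$. We average it over the $K$ blocks. By Hoeffding's inequality, this yields a test $\psi_{\tau,\tau'}$ of $\mathcal P_0$ against $\mathcal P_1$ with both errors at most $e^{-K/32}$. If either set is empty, a constant test will do.

We reject $a(b)\le u$ when there is a $\tau$ such that $\psi_{\tau,\tau'}$ rejects for every $\tau'$. Let $(b,\sigma)$ be the true parameters.

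- If $a(b)\le u$, rejection requires an error of some $\psi_{\tau,\sigma}$.
- If $a(b)>u+\Delta_\sigma$, acceptance requires an error of some $\psi_{\sigma,\tau'}$.

Each of these events has probability at most $Me^{-K/32}$.

For each member of $\Sigma$, use the first $n$ observations to compute an estimator with root risk at most $\sqrt{R_n}+D\sqrt\delta$. Round and truncate these estimators as before (5), and condition on the resulting set $\mathcal G$. For distinct $g,g'\in\mathcal G$, choose $a$ of norm one with $a(g'-g)=\|g'-g\|$, and test $a(b)\le a(g+g')/2$. With probability at least $1-\delta$, none of these tests makes either error above. We work on that event, with $\Delta=\Delta_\sigma$.

In the Hilbert case, (11) holds for the resulting tournament. Thus $e(\hat g)\le\min_{\mathcal G}e+4\Delta$.

In general, we use the selection rule of Birgé (2006). Say that $g'$ *challenges* $g$ when the test for $(g,g')$ rejects. Let $d(g)$ be the largest distance from $g$ to a challenger, or $0$ if there is none, and let $\hat g$ minimize $d$.

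If $g'$ challenges $g$, then $e(g)\ge a(b-g)>\|g'-g\|/2$. Hence $d\le2e$ on $\mathcal G$. If $g'$ does not challenge $g$, then $e(g')\ge a(g'-b)\ge\|g'-g\|/2-\Delta$. So, for every $g'$, either

$$\|g'-\hat g\|\le d(\hat g)\le d(g')\le2e(g'),$$

or $\|g'-\hat g\|\le2e(g')+2\Delta$. Therefore $e(\hat g)\le3\min_{\mathcal G}e+2\Delta$.

In both cases, $e(\hat g)\le3D$ on the exceptional event. Minkowski's inequality completes the proof. □

### 6.6. Proof of Theorem 3.4

Set $\pi=\nu/N$ and $S=10\sqrt N$. Cut $[0,1]$ into $Q\ge100N^2$ equal cells. Draw independent sets $E_1,\dots,E_M$, each containing each cell independently with probability $\pi$.

For a design $x\in[0,1]^N$, let $\hat\mu_x$ be the empirical law of the $M$ patterns $(\mathbf 1_{E_j}(x_i))_{i\le N}$. If the $x_i$ lie in distinct cells, these patterns are i.i.d. with law $\mu=\mathrm{Bernoulli}(\pi)^{\otimes N}$. Patterns with more than $100\nu$ ones have total $\mu$-mass at most $1/100$. There are at most $(N+1)^{100\nu}$ other patterns, and $\mathbb E|\hat\mu_x(z)-\mu(z)|\le\sqrt{\mu(z)/M}$. Hence

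$$\mathbb E\,\mathrm{TV}(\hat\mu_x,\mu)\le\frac1{100}+\sqrt{\frac{(N+1)^{100\nu}}M}=\frac2{100}.$$

Two design points share a cell with probability at most $1/100$. By Markov's inequality, with probability at least $7/10$ over the sets,

$$\int\mathrm{TV}(\hat\mu_x,\mu)\,dx\le\frac1{10}. \tag{12}$$

Also, $\min_jP(E_j)\ge\pi/2$ with probability tending to one as $Q\to\infty$. We fix sets having both properties. Let $\sigma_j$ equal $1$ on $E_j$ and $S$ elsewhere, and let $\Sigma=\{\sigma_1,\dots,\sigma_M\}$.

Suppose first that $j$ is known. Let $Z$ be the number of points among $X_1,\dots,X_n$ that lie in $E_j$. The estimator $(Z+1)^{-1}\sum_iY_i\mathbf 1_{E_j}(X_i)$ has risk

$$\mathbb E\frac{b^2+Z}{(Z+1)^2}\le\mathbb E\frac1{Z+1}\le\frac1{(n+1)P(E_j)}\le\frac{2N}{\nu n}.$$

Now let $j$ be uniform, and let $\mathbb Q_\pm$ be the law of $N$ observations when $b=\pm1$. By (12), $\mathbb Q_\pm$ is within $1/10$ in total variation of the law under which the responses are independent of the design and i.i.d. with distribution

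$$(1-\pi)\,\mathcal N(\pm1,S^2)+\pi\,\mathcal N(\pm1,1).$$

The $\chi^2$ divergence of this mixture from $\mathcal N(\pm1,S^2)$ is at most $\pi^2S$. By Pinsker's inequality, their $N$-fold products are within $(N\pi^2S/2)^{1/2}\le1/10$. Likewise, $\mathcal N(1,S^2)^{\otimes N}$ and $\mathcal N(-1,S^2)^{\otimes N}$ are within $\sqrt N/S=1/10$.

Summing the five distances gives $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/2$. Since $\|T-1\|^2+\|T+1\|^2\ge2$, the average risk of any estimator $T$ is at least $1-\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\ge1/2$. □

### 6.7. Proof of Corollary 4.1

Set $\Lambda=\log n$, $\eta=p=1/\Lambda$ and $\delta=e^{-\Lambda^2}$. We take $n$ large, so that (A1) holds by Lemma 7.1. A term is called negligible if it is $O(n^{-A})$ for every $A$.

*The set $\mathcal T$.* Cut the line into $\lceil e^{\Lambda^2}\rceil$ intervals of equal probability. Let $\mathcal T$ consist of the step functions with at most $\Lambda^4$ pieces, each a union of consecutive intervals, and with values in $\{(1+\eta)^i:i\in\mathbb Z,\ |i|\le\Lambda^3\}$. Then $\log|\mathcal T|=O(\Lambda^6)$, and every $\tau\in\mathcal T$ is at least $e^{-\Lambda^2}$.

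Round $\sigma$ up to a power of $1+\eta$, and clip it to the allowed range. By (A4), the result has $O(\Lambda^3)$ pieces. Clipping occurs only where $|\log\sigma|>\Lambda^2/2$, a set of probability $O(e^{-\gamma\Lambda^2/2})$. Moving the jumps to endpoints of the intervals affects a set of probability at most $\Lambda^4e^{-\Lambda^2}$. We obtain $\tau\in\mathcal T$ such that $\sigma\le\tau\le(1+\eta)\sigma$ outside a set of negligible probability.

*The estimator.* In (A2), take the classes $W^{s'}(\Lambda)$ for $s'\in\{1/n,2/n,\dots,n\}$. The candidates are the minimax linear estimators on $n+k$ observations for all pairs $(W^{s'}(D'),\tau')$. Here $\tau'\in\mathcal T$, and $D'\le\Lambda$ is a positive multiple of $1/n$. We can take $K=O(\Lambda^7)$, so the total sample size is $n+O(n/\Lambda)$.

Choose grid points $s'\in(s-1/n,s]$ and $D'\in[D,D+1/n)$, and set $W'=W^{s'}(D')$. Then $W\subset W'$ and $W^{s'}(\Lambda)=(\Lambda/D')W'$. As in Section 6.4, inequality (5) bounds the risk on $W$ by

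$$(1+\eta)L_{n+k}(W',\tau)+O(\Lambda^4)\,\ell_k(W',\tau), \tag{13}$$

up to a negligible term.

*Reduction to finitely many ellipsoids.* Let $\bar m=\lceil e^{\Lambda^3}\rceil$. Let $\mathcal B$ be the set of $b\in S_{\bar m}$ such that $\|b\|\le D'$ and $\|b-\Pi_mb\|^2\le D'^2m^{-s'}$ for all $m\le\bar m$ of the form $\lceil(1+\eta)^i\rceil$, $i\ge0$. It is an intersection of $J=O(\Lambda^4)$ ellipsoids. Every integer $m\le\bar m$ satisfies $m'\le m\le(1+\eta)m'$ for some $m'$ of this form. Hence

$$\Pi_{\bar m}W'\subset\mathcal B\subset c_nW,\qquad c_n=\frac{D'}D(1+\eta)^{s/2}\bar m^{1/(2n)}\longrightarrow1 .$$

We may replace $W'$ by $\mathcal B$ in (13) at a negligible cost. To see this, take minimax weights $w$ for $(\mathcal B,\tau)$, and let $Z=\sum_i\|w_i\|^2\tau^2(X_i)$. Then $\mathbb EZ\le D'^2$. Setting the weights to zero on $\{Z>D'^2e^{\Lambda^2}\}$ increases the risk on $\mathcal B$ by at most $D'^2e^{-\Lambda^2}$. For $b\in W'$ and $g=b-\Pi_{\bar m}b$, the modified weights satisfy

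$$\mathbb E\Big\|\sum_iw_ig(X_i)\Big\|^2\le2nD'^2e^{3\Lambda^2}\|g\|^2,\qquad\|g\|^2\le D'^2e^{-s'\Lambda^3}.$$

Both quantities are negligible. The argument for a linear form is the same, and is uniform over forms of norm at most one.

Finally, apply Theorem 2.2 to $\mathcal B/c_n\subset W$. Up to a negligible term, (13) is at most

$$(1+o(1))R_n(W,\tau)+O(\Lambda^{16})\,r_k(W,\tau).$$

Lemma 6.3 replaces $\tau$ by $\sigma$. □

### 6.8. Proof of Corollary 4.2

We first bound $r_k$. Let $m=\lceil k^\alpha\rceil$, and let $\Omega$ be the event that the empirical Gram matrix of $(e_1,\dots,e_m)$, on $k$ observations, is at least $\mathrm{Id}/2$. By (8) and Theorem 7.3, $\mathbb P(\Omega^c)=O(k^{-2})$.

Use the least squares estimator on $S_m$ if $\Omega$ holds, and zero otherwise. On $\Omega$, its squared conditional bias is at most $\|g\|^2+2k^{-1}\sum_ig^2(X_i)$, where $g=b-\Pi_mb$. Its conditional variance in any unit direction is at most $2k^{-1}\max_i\sigma^2(X_i)$. Since $\mathbb E\max_{i\le k}\sigma^2(X_i)=O(k^{1/q})$,

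$$r_k(W,\sigma)=O\big(k^{-\alpha s}+k^{-1+1/q}\big).$$

Both $\alpha s$ and $1-1/q$ exceed $s/(s+1)$.

To bound $R_n$ from below, let $m=\lceil n^{1/(s+1)}\rceil$, $v=D^2m^{-s-1}/12$ and $G=\sqrt v\sum_{j\le m}\xi_je_j$. By Markov's inequality, $\mathbb P(G\notin W)\le1/12$. Lemma 6.1 and Jensen's inequality give

$$R_n(W,\sigma)\ge\frac12\Phi_n(G)\ge\frac{mv}{2\,(1+nv/\inf\sigma^2)}\ge c\,n^{-s/(s+1)}$$

for some $c>0$. The last two terms of (7) are therefore $o(R_n(W,\sigma))$. □

## 7. Theoretical tools

**Lemma 7.1.** *Assumption (A1) holds with $p=(\mathbb E|\varepsilon_1|)^2/48$.*

*Proof.* Let $Z=\sum_iu_i\varepsilon_i$ with $\sum_iu_i^2=1$. Let $(\varepsilon_i')$ be an independent copy of $(\varepsilon_i)$, and let $\zeta_i$ be independent random signs. By symmetrization and the inequalities of Jensen and Khintchine,

$$2\,\mathbb E|Z|\ge\mathbb E\Big|\sum_iu_i\zeta_i|\varepsilon_i-\varepsilon_i'|\Big|\ge\mathbb E|\varepsilon_1|\ \mathbb E\Big|\sum_iu_i\zeta_i\Big|\ge\frac{\mathbb E|\varepsilon_1|}{\sqrt3}.$$

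As $Z$ is centered with variance one, $\mathbb P(Z\le0)\ge(\mathbb EZ_-)^2=(\mathbb E|Z|)^2/4$. □

The next result is due to Le Cam (see Kraft, 1955). It follows from the Hahn–Banach theorem in $\mathbb L^1$.

**Theorem 7.2.** *Let $\mathcal P_0$ and $\mathcal P_1$ be nonempty sets of probability measures, dominated by one $\sigma$-finite measure. If their convex hulls are at total variation distance at least $d$, there is a measurable $\varphi$ with values in $[0,1]$ such that*

$$\inf_{Q\in\mathcal P_1}\int\varphi\,dQ-\sup_{Q\in\mathcal P_0}\int\varphi\,dQ\ge d.$$

In Section 6.5, the dominating measure is $(P\otimes dy)^{\otimes k}$. We also use a matrix Chernoff bound from Tropp (2012).

**Theorem 7.3.** *Let $Z_1,\dots,Z_k$ be i.i.d. vectors in $\mathbb R^m$ with $\mathbb EZ_1Z_1^\top=\mathrm{Id}$ and $|Z_1|^2\le B$. The smallest eigenvalue of $k^{-1}\sum_iZ_iZ_i^\top$ is at least $1/2$, except with probability at most $m\,e^{-k/(8B)}$.*
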